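\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sC}{\mathsf{C}}

\title{Dataset Symmetry Implies Equivariant Restoration\\ in Two Dimensions but Not in Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant networks for image restoration rest on the belief that symmetric data make the optimal restoration operator equivariant. Tan, Xie, Xu and Meng measure the symmetry of a dataset by a single number $\varepsilon$, the change of the average regularizer under a transformation. They derive equivariance from it under a growth hypothesis that excludes competing solutions. We determine what $\varepsilon$ implies without such a hypothesis. Consider Gaussian denoising of digital images, and any local regularizer, however nonconvex or strong, whose Gibbs prior fits the data up to relative entropy $\eta$ per pixel. We prove that the posterior mean has equivariance error $O\big((\log\frac1{\varepsilon+\eta})^{-1/2}\big)$ per pixel. This holds at every noise level, uniformly in the image size, for fixed and for sample-adaptive groups. A logarithmic rate is unavoidable: the error can be as large as $c(\log\frac1\varepsilon)^{-3}$ when $\eta=0$. For three-dimensional data the implication is false, since the error can stay bounded below while $\eta=0$ and $\varepsilon\to0$. The positive result rests on a rounding theorem of Imry--Ma type which needs only an area law for mutual information. It also shows that stationary images obeying an area law are denoised almost optimally by equivariant operators whose receptive field does not grow with the image.
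\end{abstract}

\section{Introduction}\label{sec:intro}

Image restoration recovers a clean image $X$ from a degraded observation $Y$. Prior knowledge enters classically through a regularizer $R$, a sum of penalties on local features, which defines a Gibbs prior proportional to $e^{-R}$ \cite{geman,roth}. In deep learning it enters through training pairs, and one solves
\begin{equation}\label{eq:train}
\min_{\Psi}\ \E\|X-\Psi(Y)\|^2 .
\end{equation}
The unconstrained solution of \eqref{eq:train} is the posterior mean. Equivariant networks \cite{cohen,xie,tl} restrict $\Psi$ to commute with a transformation group. The restriction is known to help when the data distribution is invariant \cite{elesedy}, and invariant regularizers are known to have equivariant proximal operators \cite{celledoni}. Real data are not invariant, and then the restriction can do harm \cite{petrache,lawrence}.

Tan, Xie, Xu and Meng \cite{tan} recently proposed a measurable substitute for invariance. A dataset has \emph{symmetry error} $\varepsilon$ if the dataset average of $R$ changes by at most $\varepsilon$ when the images are transformed, possibly each by its own group. They show that the variational restoration operator then has equivariance error at most $2\varepsilon/\mu$, and they deduce a risk bound for equivariant networks.

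This leaves three questions. (I) The constant $\mu$ comes from an assumption of quadratic growth near the solution, and the solution for the transformed data is assumed to stay in that neighborhood. A nonconvex objective can have distant solutions of nearly equal value. Can a small asymmetry make the restoration switch from one to another? (II) The trained network is assumed to approximate the variational solution. What holds for the actual solution of \eqref{eq:train}? (III) Is the linear dependence on $\varepsilon$ a general law?

We answer these questions for the posterior mean under Gaussian noise. The answer to (I) depends on the dimension of the pixel grid. Our contributions are the following.
\begin{itemize}
\item \textbf{Data Symmetry Implies Equivariance in the Plane.} For every local regularizer that fits the data up to relative entropy $\eta$ per pixel, the equivariance error is $O\big((\log\frac1{\varepsilon+\eta})^{-1/2}\big)$ (Theorem~\ref{thm:eq}). The constant depends only on the noise level, the radius of the features and the number of gray levels. More generally, every local prior with nearly optimal likelihood per pixel gives a nearly optimal denoiser, at every noise level (Theorem~\ref{thm:stab}). This link between likelihood and restoration was observed experimentally for patch priors in \cite{zoran}.
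\item \textbf{Risk of Equivariant Operators.} The symmetrized posterior mean is nearly Bayes optimal (Corollary~\ref{cor:reynolds}). For stationary data obeying an area law, an exactly equivariant operator with receptive radius $L$ has excess risk $O((\log L)^{-1/2})$ (Theorem~\ref{thm:local}). No decay of correlations is assumed, so critical points are included.
\item \textbf{Failure of the Linear Law, and Failure in Three Dimensions.} In the plane the equivariance error can be of order $(\log\frac1\varepsilon)^{-3}$, so no power of $\varepsilon$ bounds it. For volumes and videos it need not tend to zero at all (Theorem~\ref{thm:lower}).
\end{itemize}

The closest earlier results come from two directions. In information theory, Verd\'u \cite{verdu} showed that the excess risk of a mismatched prior, integrated over the signal-to-noise ratio, is twice the relative entropy. El Alaoui and Montanari \cite{elalaoui} showed that local algorithms are optimal on amenable graphs for almost every amount of side information. Such arguments work in all dimensions but leave out exceptional parameter values, which depend on the data. Our three-dimensional example shows that any prescribed noise level can be exceptional. Hu, Liu, Zhang and Gao \cite{hu} obtain local denoisers, with a stronger notion of accuracy than ours, by assuming exponential decay of conditional mutual information.

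In statistical physics, a random field removes first-order transitions in two dimensions. This was predicted by Imry and Ma \cite{imry}, proved by Aizenman and Wehr \cite{aw}, and quantified for general spin systems by Dario, Harel and Peled \cite{dhp}. The same mechanism is at work here, with the measurement noise as the random field. For Gibbs priors with bounded interactions, a version of our Theorem~\ref{thm:boundary} with rate $(\log\log L)^{-1/8}$ can be extracted from \cite[Theorem~2]{dhp} by conditioning on the clean image and using it as the weight function. Our proof is different and needs no Hamiltonian. It adapts regions to the noise on all scales, an idea that we take from the work of Ding and Wirth on the random field Ising model \cite{ding} and from matching theory \cite{akt}. Monotonicity of conditional expectations takes the place of ferromagnetic monotonicity.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:eq} proves the equivariance theorem, Section~\ref{sec:risk} gives the risk bounds, and Section~\ref{sec:lower} gives the counterexamples. Three lemmas are proved in the appendices.

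\section{Mathematical Modeling}\label{sec:model}

\subsection{Restoration Model}

Let $\Lambda=\{1,\dots,m\}^d$ be the pixel grid, with $d=2$ until Section~\ref{sec:lower}. Each pixel has a state $W_v$ in a set $\cS$ of $q\ge2$ elements and an intensity $X_v=\kappa(W_v)\in[0,1]$. For ordinary digital images, $\cS$ is the set of gray levels and $X=W$. A general map $\kappa$ allows hidden labels. We observe
\begin{equation}\label{eq:obs}
Y=X+\sigma Z,
\end{equation}
where $\sigma>0$ and $Z$ is an independent standard Gaussian vector. Blur is discussed at the end of Section~\ref{sec:eq}.

\textbf{Optimal Restoration Operator.} If $W$ has law $P$, the risk of an operator $\Psi$ is $\cL_P(\Psi)=|\Lambda|^{-1}\E_P\|X-\Psi(Y)\|^2$. It is minimized by $\Phi_P(y)=\E_P[X\mid Y=y]$, and
\begin{equation}\label{eq:pyth}
\cL_P(\Psi)-\cL_P(\Phi_P)=|\Lambda|^{-1}\E_P\|\Psi(Y)-\Phi_P(Y)\|^2 .
\end{equation}

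\textbf{Local Regularizers.} A regularizer of radius $r\ge1$ is a sum
\begin{equation}\label{eq:R}
R(w)=\sum_{v\in\Lambda}R_v\big((w_u)_{|u-v|_\infty\le r}\big)
\end{equation}
with arbitrary real functions $R_v$. This includes every sum of penalties on convolutional features, in particular the discrete forms of those used in \cite{tan}. We write $Q_R\propto e^{-R}$ for the Gibbs prior and $\Phi_R=\Phi_{Q_R}$ for its restoration operator.

\subsection{Symmetry at the Dataset Level}

The data consist of $N$ sources with laws $P_1,\dots,P_N$, which may coincide. Source $i$ has its own group $G_i=\{A_i^1,\dots,A_i^T\}$ of permutations of $\Lambda$, with $A_i^1$ the identity. These act by $(\pi_Aw)_v=w_{A^{-1}v}$. Examples are the rotations and reflections of the grid, and their conjugates by source-dependent integer shears modulo $m$. The population form of the symmetry error of \cite{tan} is
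\begin{equation}\label{eq:eps}
\varepsilon=\max_{j,j'}\frac1{N|\Lambda|}\sum_{i=1}^N\E_{P_i}\Big[R(\pi_{A_i^j}W)-R(\pi_{A_i^{j'}}W)\Big].
\end{equation}
This number is informative only if $R$ describes the data, since $R=0$ gives $\varepsilon=0$ for every dataset. We measure the fit by
\begin{equation}\label{eq:eta}
\eta=\frac1{N|\Lambda|}\sum_{i=1}^N\KL(P_i\,\|\,Q_R).
\end{equation}
If $\eta=0$, then $\Phi_R$ is exactly the solution of \eqref{eq:train}. A permutation preserves entropy, so $\KL(\pi_AP\|Q_R)-\KL(P\|Q_R)=\E_P[R(\pi_AW)-R(W)]$. Hence, for every $j$,
\begin{equation}\label{eq:KLsym}
\frac1{N|\Lambda|}\sum_{i=1}^N\KL(\pi_{A_i^j}P_i\,\|\,Q_R)\le\varepsilon+\eta .
\end{equation}
This is a bound per pixel. For large images, the original and transformed data can be almost mutually singular, and Pinsker's inequality gives nothing.

\subsection{Area Law}

For finite $S\subset\Z^2$, let $\partial S$ be the set of edges of $\Z^2$ with exactly one endpoint in $S$. Let $X$ be a random image on $B\subset\Z^2$, and let $U$ be side information about it. We say that $(X,U)$ obeys an \emph{area law} with constant $J\ge1$ if the mutual information satisfies
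\begin{equation}\label{eq:area}
I(X_S\,;\,X_{B\setminus S},U)\le J|\partial S|\qquad\text{for all }S\subset B .
\end{equation}
Laws of this kind hold for Markov random fields \cite{wolf}, and they have been tested on image datasets, with mixed results \cite{lu}.

Logarithms are natural unless stated otherwise. Until Section~\ref{sec:lower}, $C$ denotes absolute constants.

\section{Equivariance Analysis of the Restoration Operator}\label{sec:eq}

We first show that information from outside a large window is almost useless for denoising the window. We then turn this into stability under changes of the prior, from which equivariance follows.

\subsection{The Value of Boundary Information}

We need two lemmas. The first is the only place where the dimension matters.

\begin{lemma}[Set Functions Bounded by the Perimeter]\label{lem:set}
Let $M\ge2$ and $V=\{1,\dots,M\}^2$, and let $s=(s_v)_{v\in V}$ be independent $\chi^2_{2n}$ variables. For $S\subset V$, let $\Gamma(S,\cdot)$ be a $C^1$ function on $(0,\infty)^V$. Assume:
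\begin{enumerate}
\item[(a)] $|\Gamma(S,s)|\le b|\partial S|$ and $|\Gamma(V,s)-\Gamma(S,s)|\le b|\partial(V\setminus S)|$;
\item[(b)] $-2s_v\,\partial_{s_v}\Gamma(S,s)=\one_{v\in S}\big(g_v(S,s)-e_v(S,s)\big)$, where $g_v$ and $e_v$ are nonnegative, integrable, and nonincreasing in $S$ among sets containing $v$.
\end{enumerate}
Then
\[
\sum_{v\in V}\E\big[g_v(V,s)-e_v(\{v\},s)\big]\le \frac{Cb\sqrt n\,M^2}{\sqrt{\log M}} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: extension to functions.} For a set function $G$ with $G(\emptyset)=0$ and $f\in\R^V$, consider the Lov\'asz extension \cite{lovasz}
\[
\widehat G(f)=\int_{-\infty}^{\infty}\big[G(\{f>u\})-G(V)\one_{u<0}\big]\,du .
\]
It is a linear combination of the values of $G$, with coefficients depending only on $f$, and $\widehat G(f+c)=\widehat G(f)+cG(V)$. Extend $f$ by zero to $\Z^2$. By (a) and the coarea formula,
\begin{equation}\label{eq:coarea}
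|\widehat\Gamma(f,s)|\le b\sum_{w\sim w'}|f(w)-f(w')| .
\end{equation}
For $v,w\in V$, put $K_v(w)=\log\frac{M}{1+|w-v|_\infty}$. Thus $0\le K_v\le K_v(v)=\log M$.

Suppose that $G(S)=\one_{v\in S}\,g(S)$, with $g\ge0$ nonincreasing. Raising $f$ at a site other than $v$ cannot increase $\widehat G(f)$. Raising $f(v)$ by $c$ increases it by at most $c\,g(\{v\})$. For $c\ge0$, compare $f+cK_v$ with $f+c\log M$ and with $f+(c\log M)\one_{\{v\}}$. This gives
\begin{equation}\label{eq:mono}
c\,g(V)\log M\le\widehat G(f+cK_v)-\widehat G(f)\le c\,g(\{v\})\log M .
\end{equation}

\emph{Step 2: a random test function.} For $t\in\R^V$, let $f_t=\sum_v(t_v-2n)K_v$ and $F(t,s)=\widehat\Gamma(f_t,s)$. For adjacent $w,w'\in V$ we have $|K_v(w)-K_v(w')|\le2/(1+|w-v|_\infty)$. Summing over square shells gives
\[
\sum_v\big(K_v(w)-K_v(w')\big)^2\le C\log M,\qquad \sum_vK_v(w)^2\le CM^2 .
\]
Let the $t_v$ be independent $\chi^2_{2n}$ variables, which have mean $2n$ and variance $4n$. There are at most $2M^2$ edges inside $V$, and $4M$ edges leave it. However $t$ is coupled with $s$, \eqref{eq:coarea} therefore yields
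\begin{equation}\label{eq:Fbound}
\E|F(t,s)|\le Cb\sqrt n\,M^2\sqrt{\log M}.
\end{equation}

\emph{Step 3: coupling the test function to $s$.} Let $s'$ be an independent copy of $s$. We pass from $F(s',s)$ to $F(s,s)$ by replacing the coordinates of the first argument one at a time. Consider the replacement at $v$, and condition on all variables at other sites. Write $\phi(x,y)$ for the value of $F$ when $t_v=x$ and $s_v=y$. Write $u(y)$ for $g_v(V,s)-e_v(\{v\},s)$ at $s_v=y$. By symmetry, the replacement decreases the conditional expectation of $F$ by
\[
\E\big[\one_{x<y}\big(\phi(x,y)+\phi(y,x)-\phi(x,x)-\phi(y,y)\big)\big],
\]
where $x,y$ are independent $\chi^2_{2n}$ variables. For $x<y$, (b) and \eqref{eq:mono} show that the inner bracket equals
\[
\int_x^y\big(\partial_2\phi(x,z)-\partial_2\phi(y,z)\big)dz\ \ge\ (y-x)\log M\int_x^y\frac{u(z)}{2z}\,dz .
\]
The $\chi^2_{2n}$ density $\chi$ satisfies $(2z\chi(z))'=(2n-z)\chi(z)$, so
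\[
\E\big[(y-x)\one_{x<z<y}\big]=\E\big[(y-2n)\one_{y>z}\big]=2z\chi(z).
\]
By Fubini's theorem, the decrease is at least $\log M\int u\chi$. Summing over $v$ gives
\[
\log M\sum_v\E\big[g_v(V,s)-e_v(\{v\},s)\big]\le\E F(s',s)-\E F(s,s),
\]
and \eqref{eq:Fbound} finishes the proof.
\end{proof}

To use Lemma~\ref{lem:set}, we need a noise level that fluctuates in space. The next lemma finds such fluctuations inside ordinary Gaussian noise, and shows that revealing them is of little help to a denoiser. It is proved in Appendix~\ref{app:noise}.

\begin{lemma}[Hidden Noise Levels]\label{lem:noise}
Let $n\ge64$, and let $X=(X_v)_{v\in V}$ take finitely many values in $(\R^n)^V$. Let $Z,Z'$ be standard Gaussian in this space, with $X,Z,Z'$ independent. Put
\[
Y=X+Z,\qquad s_v=\|Z_v\|^2+\|Z'_v\|^2,\qquad \psi_v=\frac{(n-2)Z_v}{s_v-\|Z_v\|^2},
\]
and let a subscript $s$ denote conditioning on $s$.
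\begin{enumerate}
\item[(i)] Given $s$, the $Z_v$ are independent. Also $\E[\psi\mid Z]=Z$ and $\E\|\psi_v-Z_v\|^2\le4$.
\item[(ii)] The differential entropy $h_s(Y_S)$ is a $C^1$ function of $(s_v)_{v\in S}$, and for $v\in S$,
\[
2s_v\,\partial_{s_v}h_s(Y_S)=\E_s\big\langle\E_s[Z_v\mid Y_S],\,\E_s[\psi_v\mid Y_S]\big\rangle .
\]
\item[(iii)] $\E\big\|\E[\psi\mid Y,s]-\E[Z\mid Y]\big\|^2\le C|V|^2\sqrt n\log n$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Boundary Information Is Negligible]\label{thm:boundary}
Let $B\subset\Z^2$ be a rectangle with sides at most $L$, where $L\ge2$. Suppose that $(X,U)$ takes finitely many values and obeys the area law \eqref{eq:area}. Let $Y=X+\sigma Z$, with $Z$ standard Gaussian and independent of $(X,U)$. Then
\begin{equation}\label{eq:delta}
\frac1{L^2}\,\E\big\|\E[X\mid Y,U]-\E[X\mid Y]\big\|^2\le\delta_L:=\frac{C_0\,\sigma^2J}{\sqrt{\log L}},
\end{equation}
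where $C_0$ is an absolute constant.
\end{theorem}

\begin{proof}
The proof uses no bound on $X$, so by scaling we may take $\sigma=1$. Since $X=Y-Z$, we may replace $X$ by $Z$ on the left of \eqref{eq:delta}.

Put $M=\lceil L^{1/4}\rceil$, $\ell=M^3$ and $n=\ell^2$. Pad $X$ with zeros to a square of side $M\ell$. The area law persists, because $|\partial(S\cap B)|\le|\partial S|$ for a rectangle $B$. Cut the square into $\ell\times\ell$ tiles indexed by $V=\{1,\dots,M\}^2$. From now on indices refer to tiles, so \eqref{eq:area} holds for $S\subset V$ with constant $b=J\ell$. With the notation of Lemma~\ref{lem:noise}, and with $Z'$ independent of everything else, define
\[
\Gamma(S,s)=I_s(Y_S\,;\,X_{S^c},U),\qquad S^c=V\setminus S .
\]

\emph{Condition (a).} The pair $(X,U)$ is independent of $s$. By data processing, $0\le\Gamma(S,s)\le b|\partial S|$. By the chain rule,
\begin{align*}
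\Gamma(V,s)&\le I(X_{S^c};U)+I_s(Y_S;U\mid X_{S^c})\le b|\partial S^c|+\Gamma(S,s),\\
\Gamma(S,s)&=I_s(Y_S;U)+I_s(Y_S;X_{S^c}\mid U)\le\Gamma(V,s)+b|\partial S^c| .
\end{align*}

\emph{Condition (b).} Let $\zeta=(Z+\psi)/2$ and $\xi=(Z-\psi)/2$. For $v\in S$, put
\[
g_v(S,s)=\E_s\big\|\E_s[\zeta_v\mid Y_S,X_{S^c},U]\big\|^2-\E_s\big\|\E_s[\zeta_v\mid Y_S]\big\|^2\ \ge0 ,
\]
and define $e_v(S,s)$ in the same way with $\xi_v$. We have $\Gamma(S,s)=h_s(Y_S)-h_s(Y_S\mid X_{S^c},U)$. Apply Lemma~\ref{lem:noise}(ii) to the law of $X$ and to its finitely many conditional laws. Since $Z=\zeta+\xi$ and $\psi=\zeta-\xi$, we obtain the identity in (b).

Now enlarge $S$ to $S'$. The subtracted term in $g_v$ increases. The first term decreases. Indeed, $(Y_{S'},X_{S'^c},U)$ is a function of $(Y_S,X_{S^c},U)$ and $Z_{S'\setminus S}$, and given $s$ the latter is independent of $(\zeta_v,Y_S,X_{S^c},U)$. Thus $g_v$ is nonincreasing in $S$, and so is $e_v$.

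\emph{Conclusion.} Since $\E\,e_v(\{v\},s)\le\E\|\xi_v\|^2\le1$, Lemma~\ref{lem:set} gives
\[
\E\big\|\E[\zeta\mid Y,U,s]\big\|^2-\E\big\|\E[\zeta\mid Y,s]\big\|^2\le M^2+\frac{CJ\ell^2M^2}{\sqrt{\log M}} .
\]
By Lemma~\ref{lem:noise}(i), $\E[\zeta\mid Y,U]=\E[Z\mid Y,U]$. By (iii) and $\zeta=\psi+\xi$,
\[
\E\big\|\E[\zeta\mid Y,s]\big\|^2-\E\big\|\E[Z\mid Y]\big\|^2=\E\big\|\E[\zeta\mid Y,s]-\E[Z\mid Y]\big\|^2\le2M^2+CM^4\ell\log\ell .
\]
Add the two displays and use $\E\|\E[Z\mid Y,U]\|^2\le\E\|\E[\zeta\mid Y,U,s]\|^2$. We obtain
\[
\E\big\|\E[Z\mid Y,U]-\E[Z\mid Y]\big\|^2\le\frac{CJM^8}{\sqrt{\log M}}+CM^7\log M .
\]
As $L^{1/4}\le M\le2L^{1/4}$ and $J\ge1$, this proves \eqref{eq:delta}.
\end{proof}

The gain comes from the kernel $K_v$, whose height is $\log M$ while the $\ell^2$ norm of its gradient is only of order $\sqrt{\log M}$. In three dimensions the ratio of these two quantities is bounded for every finitely supported function.

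\subsection{Stability and Equivariance}

From now on $R$ has radius $r$, and we set
\[
J=(4r+1)^2\log q,\qquad \omega(t)=\frac{1+\sigma^2J}{\sqrt{\log(1/t)}}\quad(0<t\le\tfrac12),\qquad\omega(0)=0 .
\]
The choice $L=\lceil t^{-1/4}\rceil$, or $L\to\infty$ when $t=0$, shows that
\begin{equation}\label{eq:opt}
\inf_{L\ge2}\,(L^2t+\delta_L)\le C\omega(t).
\end{equation}
For $S\subset\Lambda$, the \emph{rim} $S^\bullet$ consists of the pixels of $S$ within $\ell^\infty$ distance $2r$ of $\Z^2\setminus S$. The \emph{core} is $S^\circ=S\setminus S^\bullet$.

\begin{lemma}[Markov Property]\label{lem:markov}
Under $Q_R$, the conditional law of $W_{S^\circ}$ given all other states depends only on $W_{S^\bullet}$. Moreover $|S^\bullet|\log q\le J|\partial S|$.
\end{lemma}

\begin{proof}
A term of \eqref{eq:R} that involves a pixel of the core involves only pixels of $S$. Every pixel of the rim is within distance $2r$ of the inner endpoint of an edge of $\partial S$.
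\end{proof}

\begin{theorem}[Stability of the Restoration Operator]\label{thm:stab}
Let $P$ be any law on $\cS^\Lambda$, and put $t=\KL(P\|Q_R)/m^2$. For every integer $L\ge2$,
\[
\frac1{m^2}\,\E_P\|\Phi_R(Y)-\Phi_P(Y)\|^2\le8L^2t+128\,\delta_L .
\]
In particular, $\cL_P(\Phi_R)\le\cL_P(\Phi_P)+C\omega(t)$ if $t\le\frac12$.
\end{theorem}

\begin{proof}
Write $Q=Q_R$. The joint laws of $(W,Y)$ under $P$ and $Q$ also have relative entropy $tm^2$. If $L>m$, Pinsker's inequality and the chain rule bound the mean squared difference at each pixel by $tm^2/2$, which suffices. So let $L\le m$. Partition $\Lambda$ into at most $4m^2/L^2$ rectangles $B$ with sides at most $L$.

Let $\tau_B=W_{B^\bullet}$ and $\tau=(\tau_B)_B$. Under $Q$ and given $\tau$, the blocks $(W_B,Y_B)$ are independent, and the law of each depends only on $\tau_B$. Hence $\Theta=\E_Q[X\mid Y,\tau]$ has blocks $\Theta_B=\E_Q[X_B\mid Y_B,\tau_B]$.

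\emph{Step 1: one estimator for all rim values.} Fix $B$, and let $\nu$ be any law on the values of $\tau_B$ that have positive $Q$-probability. Draw $U=\tau_B$ from $\nu$, and draw the rest of $W_B$ from $Q(\cdot\mid\tau_B)$. For $S\subset B$, the core $S^\circ$ is disjoint from $B^\bullet$. So the conditional law of $W_{S^\circ}$ given $W_{B\setminus S^\circ}$ is the same as under $Q$. By Lemma~\ref{lem:markov},
\[
I(X_S;X_{B\setminus S},U)\le I(W_S;W_{B\setminus S^\circ})=H(W_{S^\bullet})\le J|\partial S| .
\]
By Theorem~\ref{thm:boundary}, for each $\nu$ there is a map $\varphi_B:\R^B\to[0,1]^B$ for which the $\nu$-average of
\begin{equation}\label{eq:TB}
\E_Q[T_B\mid\tau_B],\qquad T_B:=L^{-2}\|\Theta_B-\varphi_B(Y_B)\|^2,
\end{equation}
is at most $\delta_L$. The quantity \eqref{eq:TB} is convex in $\varphi_B$, and $\tau_B$ has finitely many values. By the separating hyperplane theorem, a single $\varphi_B$ makes it at most $2\delta_L$ for all of them. Fix these maps, and let $\varphi(Y)$ be the image with blocks $\varphi_B(Y_B)$.

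\emph{Step 2: change of measure.} Given $\tau$, the variables $T_B\in[0,1]$ are independent under $Q$. Since $e^x\le1+2x$ on $[0,1]$,
\[
\E_Q\exp\big(L^{-2}\|\Theta-\varphi\|^2\big)\le\exp\big(16\,\delta_Lm^2/L^2\big).
\]
We have $\Phi_R=\E_Q[\Theta\mid Y]$, so by Jensen's inequality the same bound holds with $\Phi_R$ in place of $\Theta$. The inequality $\E_Pf\le\KL(P\|Q)+\log\E_Qe^f$ now gives
\begin{equation}\label{eq:DV}
\max\big\{\E_P\|\Theta-\varphi\|^2,\ \E_P\|\Phi_R-\varphi\|^2\big\}\le D:=m^2(L^2t+16\,\delta_L).
\end{equation}

\emph{Step 3: comparison with $\Phi_P$.} Let $P'$ and $Q'$ be the conditional laws of $W$ given $(Y,\tau)$, and let $\Theta'=\E_P[X\mid Y,\tau]$. The law $Q'$ is a product over the blocks. Applying Pinsker's inequality in each block, as in \cite{marton}, we get
\[
\|\Theta'-\Theta\|^2\le\frac{L^2}2\sum_B\KL(P'_B\|Q'_B)\le\frac{L^2}2\KL(P'\|Q').
\]
By the chain rule, $\E_P\|\Theta'-\Theta\|^2\le L^2tm^2/2\le D/2$. Since $\Phi_P=\E_P[\Theta'\mid Y]$, it follows from \eqref{eq:DV} that
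\[
\E_P\|\Phi_P-\varphi\|^2\le\E_P\|\Theta'-\varphi\|^2\le3D .
\]
Using \eqref{eq:DV} once more gives $\E_P\|\Phi_R-\Phi_P\|^2\le8D$. The last assertion follows from \eqref{eq:pyth} and \eqref{eq:opt}.
\end{proof}

We can now prove the main result.

\begin{theorem}[Data Symmetry Implies Equivariance]\label{thm:eq}
Let $d=2$, and let $R$ be any regularizer of radius $r$. Suppose that the symmetry error \eqref{eq:eps} and the misfit \eqref{eq:eta} satisfy $\varepsilon+\eta\le\frac12$. Then for every image size $m$, every $\sigma>0$ and every $j$,
\[
\frac1{Nm^2}\sum_{i=1}^N\E_{P_i}\big\|\Phi_R(\pi_{A_i^j}Y)-\pi_{A_i^j}\Phi_R(Y)\big\|^2\le\frac{C\,(1+\sigma^2r^2\log q)}{\sqrt{\log\big(1/(\varepsilon+\eta)\big)}},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Put
\[
\mathcal E_j=\frac1{Nm^2}\sum_{i=1}^N\E_{P_i}\big\|\pi_{A_i^j}^{-1}\Phi_R(\pi_{A_i^j}Y)-\Phi_{P_i}(Y)\big\|^2 .
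\]
The noise is invariant under a pixel permutation $\pi$. Hence $\pi\Phi_P(y)=\Phi_{\pi P}(\pi y)$, and $\pi Y$ is an observation of an image with law $\pi P$. With $\pi=\pi_{A_i^j}$, the $i$th term of $\mathcal E_j$ is therefore $\E_{\pi P_i}\|\Phi_R(Y)-\Phi_{\pi P_i}(Y)\|^2$. Apply Theorem~\ref{thm:stab} to every term with the same $L$. By \eqref{eq:KLsym} and \eqref{eq:opt},
\begin{equation}\label{eq:Ej}
\mathcal E_j\le\inf_{L\ge2}\big(8L^2(\varepsilon+\eta)+128\,\delta_L\big)\le C\omega(\varepsilon+\eta).
\end{equation}
The equivariance error is at most $2\mathcal E_j+2\mathcal E_1$.
\end{proof}

Theorem~\ref{thm:eq} does not involve the size, smoothness or convexity of the penalties. The prior may have several phases, and the transformed regularizer $R\circ\pi_A$ need not be local.

\textbf{Remark (Blur and Subsampling).} Suppose that $Y=HX+\sigma Z$, where row $v$ of $H$ is nonnegative, has sum at most one, and is supported within distance $r_0$ of $v$. Take the patch of radius $r_0$ around $v$ as the new state and $(HX)_v$ as its intensity. Enforce consistency of neighboring patches by infinite penalties. The proof of Theorem~\ref{thm:stab} allows infinite penalties and a map $\kappa$ that depends on the pixel. It therefore bounds $\E_P\|H(\Phi_R-\Phi_P)\|^2$, with $q^{(2r_0+1)^2}$ in place of $q$. If $H$ commutes with the transformations, Theorem~\ref{thm:eq} holds for the error measured after applying $H$. For invertible $H$ it then holds for the error itself, with an extra factor $\|H^{-1}\|^2$. We claim nothing about the null space of $H$.

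\section{Risk Analysis for Equivariant Operators}\label{sec:risk}

\subsection{Risk of the Symmetrized Operator}

As in \cite{tan}, an exactly $G_i$-equivariant operator is obtained by the group average $\overline\Phi_i=\frac1T\sum_{A\in G_i}\pi_A^{-1}\circ\Phi_R\circ\pi_A$.

\begin{corollary}[Excess Risk of Equivariance]\label{cor:reynolds}
Under the assumptions of Theorem~\ref{thm:eq},
\[
\frac1N\sum_{i=1}^N\big(\cL_{P_i}(\overline\Phi_i)-\cL_{P_i}(\Phi_{P_i})\big)\le C\omega(\varepsilon+\eta).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:pyth} and convexity, the left side is at most $\frac1T\sum_j\mathcal E_j$. Apply \eqref{eq:Ej}.
\end{proof}

\subsection{Equivariant Operators with Bounded Receptive Field}

An equivariant convolutional network is also local and commutes with translations. In this subsection $\Lambda$ is the torus $(\Z/m\Z)^2$. We assume only that $X\in[0,1]^\Lambda$ takes finitely many values, has a translation invariant law $P$, and satisfies
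\begin{equation}\label{eq:areatorus}
I(X_S;X_{\Lambda\setminus S})\le J|\partial S|\qquad\text{for all }S\subset\{1,\dots,m\}^2,
\end{equation}
for some $J\ge1$. The quantities $\delta_L$ and $\omega$ refer to this $J$. By the argument of Lemma~\ref{lem:markov}, the assumption covers the Gibbs prior of every convolutional regularizer.

\begin{theorem}[Local Equivariant Operators Are Nearly Optimal]\label{thm:local}
For every $\sigma>0$ and $2\le L\le m$, there is an operator $\Psi$ with a $(2L-1)\times(2L-1)$ receptive field that commutes with all translations, rotations and reflections of the grid and satisfies
\[
\cL_P(\Psi)\le\cL_P(\Phi_P)+\frac{2C_0\,\sigma^2J}{\sqrt{\log L}} .
\]
\end{theorem}

\begin{proof}
Let $B=\{1,\dots,L\}^2$, and let $A$ be an independent uniform element of its symmetry group, which has order $8$. Put $X'=\pi_AX_B$, $Y'=\pi_AY_B$ and $U=(A,X_{\Lambda\setminus B})$. For nonempty $S\subset B$,
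\[
I(X'_S;X'_{B\setminus S},U)\le\log8+J|\partial S|\le2J|\partial S| .
\]
The map $\varphi(y)=\E[X'\mid Y'=y]$ commutes with the symmetries of $B$. By Theorem~\ref{thm:boundary},
\begin{equation}\label{eq:patch}
\begin{aligned}
\E\|X_B-\varphi(Y_B)\|^2=\E\|X'-\varphi(Y')\|^2&\le\E\big\|X_B-\E[X_B\mid Y_B,X_{\Lambda\setminus B}]\big\|^2+2\delta_LL^2\\
&\le L^2\big(\cL_P(\Phi_P)+2\delta_L\big).
\end{aligned}
\end{equation}
The last step uses translation invariance, and the fact that $Y_{\Lambda\setminus B}$ is a noisy version of $X_{\Lambda\setminus B}$. Let $\Psi(y)_v$ be the average of the estimates of pixel $v$ given by $\varphi$ on the $L^2$ translates of $B$ that contain $v$. This operator has the stated symmetries and receptive field. The risk bound follows from \eqref{eq:patch} by convexity.
\end{proof}

The symmetry error does not appear here, because $\Psi$ is fitted to randomly rotated patches instead of being obtained by averaging a given operator. The same estimate shows that the Bayes risk $\cL^*(\sigma)=\cL_P(\Phi_P)$ cannot develop a jump as $m\to\infty$.

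\begin{corollary}[No First-Order Transition]\label{cor:cont}
For $0<t\le\frac12$, we have $0\le\cL^*((1+t)\sigma)-\cL^*(\sigma)\le C\omega(t)$.
\end{corollary}

\begin{proof}
Adding noise cannot decrease the Bayes risk. For the upper bound, take $L=\lceil t^{-1/2}\rceil$. The relative entropy of $N(0,\sigma^2)$ with respect to $N(0,(1+t)^2\sigma^2)$ is at most $t^2$. On at most $L^2$ pixels, the two noise laws are thus within total variation distance $Lt\le2\sqrt t$. At the higher noise level, use the estimator $\varphi$ of \eqref{eq:patch} if $L\le m$, and use $\Phi_P$ otherwise. The loss per pixel lies in $[0,1]$, so the risk changes by at most $2\sqrt t$.
\end{proof}

\section{Lower Bounds and Failure in Three Dimensions}\label{sec:lower}

We now build priors for which a very small amount of information decides whether the image can be restored. In this section $d\in\{2,3\}$. For a uniform bit $x$ and a standard Gaussian $z$, let $\mu=\mu(\sigma)>0$ be the minimum mean squared error of estimating $x$ from $x+\sigma z$.

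\subsection{A Hierarchical Code at Its Threshold}

A \emph{tree circuit} of depth $k$ and leaf size $a$ is organized along the complete $2^d$-ary tree, with the leaves at level $0$. Each leaf holds $a$ input bits, which form its \emph{summary}. A node at level $j\ge1$ applies an $\mathbb F_2$-linear map to the summaries of its children. It outputs some \emph{checks} and its own summary. It does so with at most $C_1ad^j$ gates of fan-in and fan-out at most two, where $C_1$ is an absolute constant. There are $n_j=a2^{dj}$ inputs below such a node.

Let $\cC\subset\{0,1\}^{n_k}$ be the set of inputs for which all checks vanish. Let $\cC_0\subset\cC$ be the subset on which the summary of the root also vanishes. Write $\Phi_\cC$ and $\Phi_{\cC_0}$ for the posterior means under the uniform priors on these sets. The next two lemmas are proved in Appendices~\ref{app:code} and~\ref{app:layout}.

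\begin{lemma}[Threshold Code]\label{lem:code}
For $\sigma>0$ and $0<\gamma<1$, there is an integer $a_0$ with the following property. Let $k\ge1$, and put $a=a_0$ if $d=3$ and $a=a_0k$ if $d=2$. Then some tree circuit satisfies
\begin{align*}
\E\|x-\Phi_{\cC_0}(x+\sigma Z)\|^2&\le\gamma n_k&&\text{for all }x\in\cC_0,\\
\E\|x-\Phi_{\cC}(x+\sigma Z)\|^2&\ge(\mu-\gamma)n_k&&\text{for all }x\in\cC .
\end{align*}
\end{lemma}

\begin{lemma}[Layout]\label{lem:layout}
Every tree circuit can be drawn in a cube of $\Z^d$ of side $\ell_02^k$, where $\ell_0\le C\sqrt a$ if $d=3$ and $\ell_0=a(k+1)$ if $d=2$. Gates are placed at sites, inputs are placed at distinct sites, and wires follow nearest-neighbor paths. The number of gates and wire visits at each site is bounded by an absolute constant.
\end{lemma}

\subsection{The Counterexamples}

\begin{theorem}[Limits of Dataset Symmetry]\label{thm:lower}
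There is an absolute constant $q$ such that the following holds for every $\sigma>0$ and $d\in\{2,3\}$. Let $A$ be the rotation by $180^\circ$ in the first two coordinates, and let $G=\{\mathrm{id},A\}$. There is a sequence of grids, sets of $q$ gray levels, and regularizers $R$ of radius $1$ such that, for the data $P=Q_R$, we have $\eta=0$, $0<\varepsilon\to0$, and
\[
\frac1{m^d}\,\E_P\|\Phi_R(\pi_AY)-\pi_A\Phi_R(Y)\|^2\ \ge\
\begin{cases}
c\,\big(\log(1/\varepsilon)\big)^{-3},&d=2,\\
c,&d=3,
\end{cases}
\]
where $c>0$ depends only on $\sigma$.
\end{theorem}

\begin{proof}
Take the circuit of Lemma~\ref{lem:code} with $\gamma=\mu/6$ and $k$ large. Put $m=2\ell_02^k$. Draw the circuit in the corner cube of side $m/2$, and draw a second copy as the image of the first under $A$.

\emph{The regularizer.} The state of a pixel is a list of binary registers, whose length is an absolute constant. The first register is the intensity. It holds the input bit if one is placed at that pixel. The other registers hold the values of the gates and wires there. We impose the following constraints: every gate computes its function, every wire register equals its predecessor, all checks vanish, and all unused registers vanish. Each constraint involves one pixel or two adjacent pixels. Let $R_0$ be the number of violated constraints. Numbering the registers in the same way in both copies makes $R_0$ invariant under $\pi_A$.

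Let $u\le C_1ad^k$ be the length of the root summary. Let $F$ be the number of ones in the root summary of the first copy. Define
\[
R=\lambda R_0+\theta F,\qquad\theta=\log(u/\gamma).
\]
For every $\lambda$ we have
\begin{equation}\label{eq:epssmall}
\varepsilon\le\theta u/m^d\le C_\sigma2^{-k}.
\end{equation}

\emph{The equivariance error.} First let $\lambda=\infty$. Then all registers are determined by the inputs, and the two copies are independent. The input of the first copy has law proportional to $e^{-\theta F}$ on $\cC$. The cosets of $\cC_0$ in $\cC$ have distinct root summaries, so $\cC_0$ has probability at least $(1+e^{-\theta})^{-u}\ge1-\gamma$.

Consider the $n_k$ input pixels of the first copy. On them, the mean squared error of $\Phi_R$ is at most that of $\Phi_{\cC_0}$, hence at most $2\gamma n_k$. The operator $\pi_A^{-1}\circ\Phi_R\circ\pi_A$ is the posterior mean for $R\circ\pi_A$, in which the penalty $\theta F$ falls on the second copy. On our pixels it therefore acts as $\Phi_\cC$, with error at least $(\mu-\gamma)n_k$. By orthogonality,
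\[
\E_P\|\Phi_R(\pi_AY)-\pi_A\Phi_R(Y)\|^2\ge(\mu-3\gamma)n_k=\mu n_k/2 .
\]
On a fixed grid, the left side is continuous in the prior and in the intensity map $\kappa$, by dominated convergence. It stays above $\mu n_k/4$ when we take $\lambda$ large but finite and perturb $\kappa$ to an injective map into $[0,1]$. The states are then ordinary gray levels.

Finally, $n_k/m^d=a/(2\ell_0)^d$. This is at least $c$ if $d=3$, and at least $ck^{-3}$ if $d=2$. We have $\varepsilon>0$, since otherwise \eqref{eq:KLsym} would make $Q_R$ invariant and the error zero. By \eqref{eq:epssmall}, $k\le2\log(1/\varepsilon)$ for large $k$, and the theorem follows.
\end{proof}

The deduction of Theorem~\ref{thm:eq} from Theorem~\ref{thm:stab} does not depend on the dimension. So in three dimensions a local prior can have nearly optimal likelihood per pixel and still give a poor denoiser.

\section{Conclusions}\label{sec:conc}

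For planar images, the symmetry error of \cite{tan}, computed with a regularizer that fits the data, controls the equivariance of the posterior mean and the cost of symmetrizing it. No convexity or growth condition is needed. The control is logarithmic in the worst case, and it disappears in three dimensions.

Several problems remain. Our results place the optimal power of $\log(1/\varepsilon)$ between $-3$ and $-\frac12$ but do not determine it. The examples use position-dependent penalties and closely spaced gray levels, and we do not know translation invariant ones. We have not treated variational minimizers, non-Gaussian noise, or transformations that require interpolation.

\appendix

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

\emph{Part (i).} The pairs $(Z_v,s_v)$ are independent. The variable $t_v=\|Z_v'\|^2$ is $\chi^2_n$ and independent of $Z$, and $\psi_v=(n-2)Z_v/t_v$. We have $\E t_v^{-1}=1/(n-2)$ and $\E t_v^{-2}=1/((n-2)(n-4))$. Hence $\E[\psi\mid Z]=Z$ and $\E\|\psi_v-Z_v\|^2=2n/(n-4)\le4$.

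\emph{Part (ii).} Put $\alpha=n/2-1$. The joint density of $(Z_v,s_v)$ is proportional to $e^{-s_v/2}(s_v-\|z_v\|^2)_+^\alpha$. Given $s$, the vector $Z_S$ therefore has density
\[
\rho_s(z)\propto\prod_{v\in S}(s_v-\|z_v\|^2)_+^\alpha .
\]
Thus $\psi_v=-\nabla_v\log\rho_s(Z_S)$. The law of $Z_v/\sqrt{s_v}$ does not depend on $s$, which gives $2s_v\partial_{s_v}\rho_s=-\operatorname{div}_v(z_v\rho_s)$. The conditional density $p_s$ of $Y_S$ is a finite mixture of translates of $\rho_s$, so
\[
\nabla_vp_s=-p_s\,\E_s[\psi_v\mid Y_S],\qquad 2s_v\,\partial_{s_v}p_s=-\operatorname{div}_v\big(p_s\,\E_s[Z_v\mid Y_S]\big).
\]
The derivatives of $\rho_s$ of order $j=1,2$ in $(z,s)$ are $O(\rho_s^{1-j/\alpha})$, locally uniformly in $s$. The same then holds for $p_s$. Also $p_s\E_s[Z_v\mid Y_S]$ is $O(p_s)$, with first derivatives $O(p_s^{1-1/\alpha})$. Since $\alpha>2$, the functions
\[
p_s\log p_s,\qquad p_s\,\E_s[Z_v\mid Y_S]\log p_s,\qquad\nabla p_s\log p_s,
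\]
extended by zero, are $C^1$ and have compact support in $y$. This justifies the differentiations and integrations by parts below. We obtain
\[
2s_v\,\partial_{s_v}h_s(Y_S)=\int\operatorname{div}_v\big(p_s\E_s[Z_v\mid Y_S]\big)\log p_s=-\int\big\langle\E_s[Z_v\mid Y_S],\nabla_vp_s\big\rangle,
\]
which is (ii). This is a form of de Bruijn's identity.

\emph{Part (iii).} Take $S=V$. Let $p$ be the unconditional density of $Y$, which is smooth and positive, and put $\iota=\log(p_s/p)$. We have $-\nabla\log p=\E[Z\mid Y]=\E[\psi\mid Y]$. By orthogonality and integration by parts, the left side of (iii) equals
\begin{equation}\label{eq:fisher}
\E\big\langle\nabla\log p_s(Y),\nabla\iota(Y)\big\rangle=-\E\int\iota\,\Delta p_s=-\E\Big[\iota(Y)\frac{\Delta\rho_s(Z)}{\rho_s(Z)}\Big].
\end{equation}
We bound both factors in $L^2$. First,
\[
\frac{\Delta\rho_s(Z)}{\rho_s(Z)}=(n-2)\sum_v\frac{(n-4)\|Z_v\|^2-nt_v}{t_v^2}.
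\]
Each numerator has $L^4$ norm $O(n^{3/2})$, and $t_v^{-2}$ has $L^4$ norm $O(n^{-2})$. So this factor has $L^2$ norm at most $C|V|\sqrt n$.

Second, $\E e^{-\iota}\le1$. The $\chi_n^2$ density is at most one, so the joint density of $(Z,s)$ is at most the density of $Z$. With $\chi$ the $\chi^2_{2n}$ density, it follows that $p_s\prod_v\chi(s_v)\le p$. By the Cauchy--Schwarz inequality,
\[
\E e^{\iota/2}\le\Big(\int_0^\infty\sqrt{\chi}\Big)^{|V|}\le\Big(\int_0^\infty(1+x)^2\chi(x)\,dx\Big)^{|V|/2}\le(2n+2)^{|V|}.
\]
These two exponential moments give $\|\iota\|_{L^2}\le C|V|\log n$. Inserting both bounds in \eqref{eq:fisher} proves (iii). \qed

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

The construction applies random binning \cite{sw} at every level and passes upward only what is still uncertain, in the spirit of polarization \cite{arikan}. We use the following theorem of Druk and Ishai \cite{druk}, which builds on \cite{ikos}. For all $n$ and $r$, there is a random linear map $\Pi:\mathbb F_2^n\to\mathbb F_2^r$, always computable by an $\mathbb F_2$-linear circuit with $O(n+r)$ gates, such that $\Pr(\Pi e=0)\le2^{-r}$ for every $e\ne0$. Copy gates reduce the fan-out to two at the cost of a constant factor.

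Entropies are in bits in this appendix, and constants may depend on $\sigma$. Let the input $x$ be uniform on $\{0,1\}^{n_k}$, let $Y=x+\sigma Z$, and put $h=H(x_v\mid Y_v)\in(0,1)$. All nodes of one level will use the same map. For a node, let $\sV$ be its summary. Let $\cI$ consist of the observations of the inputs below it and all checks in its subtree. Put $H_j=H(\sV\mid\cI)$ for a node at level $j$, and $D_j=ahd^j$. Then $H_0=D_0$.

\emph{Step 1: symmetry and concentration.} The likelihood of $x\oplus e$ relative to that of $x$ is $\exp(-\langle e,\vartheta\rangle)$, where $\vartheta_v=1/(2\sigma^2)+(2x_v-1)Z_v/\sigma$. These are independent Gaussian variables whose law does not depend on $x$. By linearity,
\[
-\log_2\Pr(\sV\mid\cI)=\log_2\sum_{e\in E}\exp(-\langle e,\vartheta\rangle)-\log_2\sum_{e\in E_0}\exp(-\langle e,\vartheta\rangle),
\]
where $E$ is the kernel of the checks in the subtree and $E_0$ is the kernel of the summary within $E$. Every partial derivative in $\vartheta$ is at most $1/\log2$ in absolute value. Let $\Sigma$ be the sum of these variables over some of the children of a node at level $j$. Gaussian concentration gives
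\[
\Pr(|\Sigma-\E\Sigma|>t)\le2\exp(-ct^2/n_j).
\]
Split according to whether $|\Sigma-\E\Sigma|\le D_j/6$, and use $D_j\le n_j$. For either sign we obtain
\begin{equation}\label{eq:tail}
\E\log_2\big(1+2^{\pm(\Sigma-\E\Sigma)-D_j/3}\big)\le\frac{\gamma_j}9,\qquad\gamma_j:=C\sqrt{n_j}\,\exp(-c'D_j^2/n_j).
\end{equation}
The ratio $D_j^2/n_j$ equals $ah^2(9/8)^j$ if $d=3$, and $ah^2$ if $d=2$. So we can choose $a_0$, independently of $k$, such that $D_0\ge12$ and $\sum_{j=1}^k\gamma_j\le\gamma$.

\emph{Step 2: hashing.} Let $(\xi,\cJ)$ be independent of $\Pi$, with $\xi\in\mathbb F_2^n$, and put $\Sigma=-\log_2\Pr(\xi\mid\cJ)$. The conditional probability given $\cJ$ of the observed value of $\Pi\xi$, averaged over $\Pi$, is at most $2^{-\Sigma}+2^{-r}$. By Jensen's inequality, $\E_\Pi H(\Pi\xi\mid\cJ)\ge-\E\log_2(2^{-\Sigma}+2^{-r})$. Hence
\begin{equation}\label{eq:hash}
\E_\Pi H(\xi\mid\cJ,\Pi\xi)\le\E\log_2(1+2^{\Sigma-r}),\qquad r-\E_\Pi H(\Pi\xi\mid\cJ)\le\E\log_2(1+2^{r-\Sigma}).
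\end{equation}

\emph{Step 3: induction.} Suppose that the levels below $j$ have been built, with $|H_{j-1}-D_{j-1}|\le2$. For a node at level $j$, let $\xi$ be the concatenation of the children's summaries, and let $\cJ$ collect the children's variables $\cI$. Let $x^l$ denote the inputs below child $l$. Obtain the checks $\sC$ and the summary $\sV$ from $\xi$ by two independent random maps as above, with output lengths
\[
c_j=\lfloor2^dH_{j-1}-D_j\rfloor\ge0,\qquad u_j=\lceil2D_j\rceil .
\]
All input and output lengths are $O(ad^j)$ with absolute constants, and so is the number of gates. Consider the nonnegative quantities
\[
\alpha_j=H(\xi\mid\cJ,\sC,\sV),\qquad\beta_{j,l}=c_j-H(\sC\mid\cJ,x^l).
\]
To bound $\alpha_j$, use the first inequality of \eqref{eq:hash} for the pair of maps, with $r=c_j+u_j$. The children are independent, so $\Sigma$ is the sum over all children, and $r-\E\Sigma\ge D_j-1\ge D_j/3$. To bound $\beta_{j,l}$, use the second inequality with $r=c_j$ and with $(\cJ,x^l)$ in place of $\cJ$. Now $\Sigma$ is the sum over the other children, and
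\[
\E\Sigma-r\ge D_j-H_{j-1}\ge D_j/2-2\ge D_j/3 .
\]
There are at most nine quantities, so by \eqref{eq:tail} we can fix maps with $\alpha_j+\sum_l\beta_{j,l}\le\gamma_j$. Then $c_j-\gamma_j\le H(\sC\mid\cJ)\le c_j$, and
\[
H_j=H(\sC,\sV\mid\cJ)-H(\sC\mid\cJ)=2^dH_{j-1}-\alpha_j-H(\sC\mid\cJ)\in[D_j-1,D_j+2].
\]
This continues the induction.

\emph{Step 4: conclusion.} Fix an input $v$. Let $(\sV_j,\cI_j)$, $0\le j\le k$, belong to the nodes on the path from its leaf to the root. Then
\[
H(x_v\mid\cI_k,\sV_k)\le\sum_{j=1}^kH(\sV_{j-1}\mid\cI_j,\sV_j)\le\sum_{j=1}^k\alpha_j\le\gamma .
\]
If the path enters level $j$ through child $l$, independence of the children gives
\[
I(x_v;\cI_j\mid\cI_{j-1})\le I(x^l;\cI_j\mid\cI_{j-1})=I(x^l;\sC\mid\cJ)\le\beta_{j,l}.
\]
Hence $I(x_v;\cI_k\mid\cI_0)\le\gamma$. The variance of a bit is at most its entropy, so the minimum mean squared error of $x_v$ given $(\cI_k,\sV_k)$ is at most $\gamma$. By orthogonality and Pinsker's inequality, the error given $\cI_k$ is at least $\mu-\gamma$.

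In both cases, the absolute error of the posterior mean is the posterior probability that $e_v=1$. This is a function of $\vartheta$ alone, so both bounds hold conditionally on every value of $x$. For $x\in\cC_0$ the first posterior mean is $\Phi_{\cC_0}$, and for $x\in\cC$ the second is $\Phi_\cC$. Summing over $v$ proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:layout}}\label{app:layout}

We reserve separate coordinates for each level and route along them, following the idea of Kolmogorov and Barzdin \cite{kb}. All implied constants are absolute. Put
\[
N_j=\big\lceil(ad^j)^{1/(d-1)}\big\rceil,\qquad\ell_0=\Big\lceil\sum_{j=0}^kN_j2^{-j}\Big\rceil .
\]
If $d=2$, then $\ell_0=a(k+1)$. If $d=3$, then $\ell_0=O(\sqrt a)$, because $\sqrt3<2$. Assign the nodes at level $j$ to the dyadic subcubes of side $\ell_02^j$, respecting inclusion. Choose disjoint sets $T_0,\dots,T_k\subset\{1,\dots,\ell_02^k\}$ such that $T_j$ has $N_j$ points in every dyadic interval of length $\ell_02^j$. This can be done greedily in increasing order of $j$, since $\sum_{i\le j}N_i2^{j-i}\le\ell_02^j$.

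Call the last coordinate the height. Place the gates of a node at level $j$ at points of $T_j^d$ in its cube, with $O(1)$ gates on each of the $N_j^{d-1}\ge ad^j$ vertical lines. Place the inputs of a leaf on distinct lines.

Consider the wires that enter the gates of one node at level $j\ge1$. They start in the same node or in a child. Their endpoints have coordinates in $T_{j-1}\cup T_j$, which has at most $3N_j$ points along each side of the cube. Each vertical line contains $O(1)$ endpoints. Route every wire vertically to a height $z\in T_j$ in the cube, then horizontally one coordinate at a time, and then vertically to its target.

If $d=2$, there are $O(N_j)$ wires, and we spread them evenly over the $N_j$ heights. If $d=3$, a wire from the line $(x,y,\cdot)$ to the line $(x',y',\cdot)$ uses the horizontal lines $(\cdot,y,z)$ and $(x',\cdot,z)$. Say that two wires conflict if they have the same $y$ or the same $x'$. Each wire conflicts with $O(N_j)$ others. So a greedy coloring separates conflicting wires with $O(N_j)$ colors, and we assign $O(1)$ colors to each height. In both cases every line carries $O(1)$ wires of this node.

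The cubes of one level are disjoint, and every site used at level $j$ has a coordinate in $T_{j-1}\cup T_j$ (with $T_{-1}=\emptyset$). Hence each site is used by at most $2d$ nodes. \qed

\end{document}
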